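# The Risk of Greedy Gaussian Mixture Estimation When the Best Mixture Is Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Barron fit a mixture by adding one component at a time, and they choose the number of components by Minimum Description Length (MDL). They bound the excess Kullback-Leibler risk by a quantity of order $\sqrt{d\log n/n}$. We prove a matching lower bound at individual densities for their main example, Gaussian locations on a cube, when the new weight and location are optimized at each step and nothing is re-tuned. We assume that the density is continuous, that its best mixture approximation is finite, and that the best single Gaussian satisfies a non-coincidence condition. The density need not be a mixture. We determine the asymptotic risk to within an absolute constant factor, and exactly when the best mixture has two components. Under the same assumptions, the preset weights $2/k$ give the smaller risk $O((\log n/n)^{4/7})$.

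## 1 Introduction

Greedy fitting replaces a $k$-component likelihood maximization by $k$ small ones. Li and Barron [1] give one risk bound that covers both the greedy estimator and the full maximum likelihood estimator. One may hope that the bound is pessimistic for both when the target is simple, since MDL responds to the errors that actually occur. We show that the greedy estimator attains the order of the bound, logarithm included, even for a mixture of two Gaussians on an interval.

Let $\mathcal X$ and $\Theta$ be closed cubes in $R^d$, and let $\phi_\theta(x)=e^{-|x-\theta|^2/2}/Z(\theta)$ be the Gaussian density normalized on $\mathcal X$. Let $\mathcal C$ be the class of mixtures $f_Q=\int\phi_\theta\,Q(d\theta)$, with $Q$ a probability measure on $\Theta$. The data $X_1,\dots,X_n$ are independent with a continuous density $f$ on $\mathcal X$.

The *greedy estimator* starts from the maximum likelihood component $\hat f_1=\phi_{\theta_1}$ and sets

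$$\hat f_k=(1-\alpha_k)\hat f_{k-1}+\alpha_k\phi_{\theta_k},\tag{1}$$

where $(\alpha_k,\theta_k)\in[0,1]\times\Theta$ maximizes the likelihood. Ties may be broken in any measurable way. The MDL choice $\hat k$ of [1] minimizes

$$\frac1n\sum_{i=1}^n\log\frac1{\hat f_k(X_i)}+\frac{2kd\log(nABe)+4\log(k+1)}{n},\tag{2}$$

where $A$ and $B$ are constants of the family.

By compactness some $f^*=f_P$ minimizes $D(f\|\cdot)$ over $\mathcal C$. We study the excess loss

$$D_k=D(f\|\hat f_k)-D(f\|f^*).$$

The first-order condition for $f^*$ (as in Lindsay [2]) says that

$$h(\theta)=1-\int\frac{\phi_\theta}{f^*}\,f\,dx$$

is nonnegative on $\Theta$ and vanishes on the support of $P$. Let $\theta^\circ$ minimize the strictly convex function $D(f\|\phi_\theta)$ over $\Theta$. We make two assumptions.

**(F)** The best mixture is finite: $f^*=\sum_{i=1}^Mp_i\phi_{\mu_i}$, with distinct $\mu_i\in\Theta$ and $p_i>0$.

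**(S)** If $f\in\mathcal C$, then $\theta^\circ$ is none of the $\mu_i$. If $f\notin\mathcal C$, then $h(\theta^\circ)>0$.

In one dimension, (F) holds for *every* $f\notin\mathcal C$. Indeed, $h$ is analytic, and by uniqueness of Laplace transforms it is not identically zero, so it has finitely many zeros in $\Theta$. Condition (S) then asks only that $\theta^\circ$ avoid these zeros.

For a finite mixture with locations interior to $\Theta$, condition (S) says that the mean of $f$ is not the mean of a component. This always holds for $M=2$, and it holds for almost all weights when $M>2$. In every case (S) implies $M\ge2$. We assume nothing about the curvature of $h$, and the $\mu_i$ may lie on the boundary of $\Theta$.

Define

$$\chi^2(\theta)=\int\Big(\frac{\phi_\theta}{f^*}-1\Big)^2f\,dx,\qquad b=\sum_ip_i\chi(\mu_i),\qquad b_0=\min_ip_i\chi(\mu_i).$$

The regularity index of [1] is $c_{f,P}^2=1+\sum_ip_i\chi^2(\mu_i)$, so $b^2\le c_{f,P}^2-1$. Put $\nu=2$ if $f\in\mathcal C$ and $\nu=1$ otherwise. All limits below are taken with $f$, $\mathcal X$ and $\Theta$ fixed.

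**THEOREM 1** *Assume (F) and (S). If $k\to\infty$ and $k=o(\sqrt n)$, the greedy estimator satisfies*

$$\frac{b^2}{2\nu^2}-o(1)\ \le\ k\,E D_k\ \le\ \frac{b(b-b_0)}{\nu^2}+o(1).\tag{3}$$

**THEOREM 2** *Assume (F) and (S), and let $\rho_n=\sqrt{d\log n/n}$. The greedy estimator with the MDL choice satisfies*

$$(\sqrt2-1)\frac b\nu-o(1)\ \le\ \frac{ED_{\hat k}}{\rho_n}\ \le\ (\sqrt2+1)\frac b\nu+o(1).\tag{4}$$

*If $M=2$, then*

$$ED_{\hat k}\ \sim\ \frac2\nu\sqrt{\frac{p_1p_2\,(c_{f,P}^2-1)\,d\log n}{n}}.\tag{5}$$

The bound of [1], minimized over $k$, is asymptotically $2\sqrt2\,\gamma^{3/2}c_{f,P}\,\rho_n$, where $\gamma$ is determined by the largest log ratio of two components. For comparison, take $\mathcal X=\Theta=[-A/2,A/2]^d$ and let $f$ put equal weights on the points $(\pm A/4,\dots,\pm A/4)$. By symmetry $\theta^\circ=0$ and $b^2=c_{f,P}^2-1$, and $c_{f,P}^2$ approaches $2^d$ for large $A$. For these targets only $\gamma$ and a numerical factor can be removed from the bound. The dependence on $c_{f,P}$, $d$, $\log n$ and $n$ is attained.

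Rakhlin, Panchenko and Mukherjee [3] improved the bound of [1] to order $1/k+1/\sqrt n$ for bounded densities. We know of no earlier matching lower bound on the risk of the greedy estimator at a fixed density.

The closest lower bounds concern the Frank-Wolfe method without data. Canon and Cullum [4] and Wolfe [5] showed that line search on a polytope can have error above $k^{-1-\epsilon}$ for infinitely many $k$. We use their basic observation: a bad initial weight decays only through the product of the factors $1-\alpha_k$, while each step gains only about $\alpha_k^2$. A bound along a subsequence, however, says nothing about a selected index $\hat k$. We need a bound for every $k$, with no loss in the exponent, that holds for a continuum of components and survives sampling noise.

Section 2 derives the inductive inequality that makes this possible. Section 3 proves Theorem 1. Section 4 proves Theorem 2 and treats preset weights.

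## 2 An inductive inequality for the iteration

This section applies to the greedy estimator and also to the *preset* version of (1) from [1]. In that version $\alpha_2=1/2$, $\alpha_k=2/k$ for $k\ge3$, and only $\theta_k$ is optimized.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $f,\mathcal X,\Theta$. Unmarked norms and inner products are those of $L^2(f)$. Let $\delta(\theta)$ be the distance from $\theta$ to the nearest $\mu_i$, and set

$$v_\theta=\frac{\phi_\theta}{f^*}-1,\qquad r_Q=\frac{f_Q}{f^*}-1=\int v_\theta\,dQ,\qquad \ell_Q=\int h\,dQ,\qquad m_Q=\int\delta^2\,dQ.$$

Thus $\|v_\theta\|=\chi(\theta)$, $\sum_ip_iv_{\mu_i}=0$ and $\ell_Q=-\int r_Qf\,dx\ge0$.

**Identifiability.** For every $Q$ and every $g\in C^2(\Theta)$,

$$m_Q\le C\|r_Q\|,\qquad \Big|\int g\,d(Q-P)\Big|\le C\|g\|_{C^2}\|r_Q\|.\tag{6}$$

Inequalities of this kind go back to Chen [6]. We include a proof because $Q$ may have any number of atoms.

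Let $\omega\ge0$ be a smooth bump function supported in a ball interior to $\mathcal X$ on which $f\ge c$. For a polynomial $\pi$, put $g_\pi(x)=e^{|x|^2/2}\pi(-\partial)\omega(x)$. Integration by parts gives $\int g_\pi\phi_\theta\,dx=\pi(\theta)H(\theta)$, where $H$ is smooth, positive and independent of $\pi$. Hence

$$\Big|\int\pi H\,d(Q-P)\Big|=\Big|\int g_\pi f^*r_Q\,dx\Big|\le C_\pi\|r_Q\|.$$

The choice $\pi=\prod_i|\theta-\mu_i|^2\ge c\,\delta^2$ proves the first inequality. For the second, use Hermite interpolation to match the value and gradient of $g$ by those of $\pi H$ at every $\mu_i$. This can be done with $\pi$ of bounded degree and with coefficients $O(\|g\|_{C^2})$. Then $|g-\pi H|\le C\|g\|_{C^2}\delta^2$, and (6) follows.

Since $M\ge2$, (6) shows that $\chi$ never vanishes, so $\chi$ is smooth and bounded below. Applying (6) to the $x$-derivatives of $v_\theta(x)$ shows that $r_Q$ and its $x$-derivatives up to order $d$ are uniformly $O(\|r_Q\|)$.

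**Sampling noise.** Let $F_n$ be the empirical distribution and $F$ the true one. Let $\eta$ be the norm of $F_n-F$ in the dual of the Sobolev space $H^d(\mathcal X)$. Point evaluations are uniformly bounded in this dual Hilbert space, so

$$E\eta^2\le C/n.\tag{7}$$

Our estimates will be deterministic given $\eta$.

Write $D_Q=-\int\log(1+r_Q)\,dF$ and $L_Q=-\int\log(1+r_Q)\,dF_n$. The ratio $1+r_Q$ is bounded above and away from zero. Therefore

$$D_Q=\ell_Q+\tfrac12\|r_Q\|^2+O(\|r_Q\|^3),\qquad D_Q\asymp\ell_Q+\|r_Q\|^2,\tag{8}$$

$$|L_Q-D_Q|\le C\eta\|r_Q\|,\qquad \tfrac12D_Q-C\eta^2\le L_Q\le2D_Q+C\eta^2.\tag{9}$$

Define

$$G_Q(\theta)=\int\frac{\phi_\theta}{f_Q}\,dF_n-1,\qquad y_Q(\theta)=h(\theta)+\langle r_Q,v_\theta\rangle.$$

The integrand and its $\theta$-gradient are smooth in $x$, uniformly in $Q$ and $\theta$. Replacing $F_n$ by $F$ thus costs $O(\eta)$. The identity

$$\frac{1+v}{1+r}-1=v-r-rv+\frac{(1+v)r^2}{1+r}$$

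now gives

$$G_Q=-y_Q+O(D_Q+\eta)\quad\text{in }C^1(\Theta).\tag{10}$$

Moreover $\sum_ip_iG_Q(\mu_i)=\int(f^*/f_Q-1)\,dF_n$. Using $z-1\ge\log z$, and also expanding in $r_Q$, we get

$$L_Q\le\sum_ip_iG_Q(\mu_i)=\ell_Q+\|r_Q\|^2+O(\|r_Q\|^3+\eta).\tag{11}$$

**One step.** Let $Q_k$ be the mixing measure of $\hat f_k$. We abbreviate the subscript $Q_k$ to $k$ and write $\delta_k=\delta(\theta_k)$. For a fixed $\theta$, let $q(\alpha)$ be the value of $L$ at $(1-\alpha)\hat f_{k-1}+\alpha\phi_\theta$. Then

$$q'(0)=-G_{k-1}(\theta),\qquad q''(\alpha)=\int\Big(\frac{v_\theta-r_{k-1}}{1+(1-\alpha)r_{k-1}+\alpha v_\theta}\Big)^2dF_n\le C.\tag{12}$$

As in [1], averaging over $\theta\sim P$ and using (11) gives

$$\min_\theta q(\alpha)\le(1-\alpha)L_{k-1}+C\alpha^2.\tag{13}$$

Induction with $\alpha=2/k$ shows that, for both versions and every sample,

$$L_k\le C/k,\qquad D_k\le C(1/k+\eta^2).\tag{14}$$

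Suppose $\alpha_k>0$. The location $\theta_k$ minimizes $q(\alpha_k)/\alpha_k$ over the convex set $\Theta$. The $\theta$-gradient of this function is

$$-\int\frac{\nabla\phi_\theta}{(1-\alpha_k)\hat f_{k-1}+\alpha_k\phi_\theta}\,dF_n,$$

which is within $O(\alpha_k)$ of both $-\nabla G_{k-1}$ and $-\nabla G_k$. Integrating along a segment gives

$$G_j(\theta)\le G_j(\theta_k)+C\alpha_k|\theta-\theta_k|\qquad(\theta\in\Theta,\ j=k-1,k).\tag{15}$$

**The inductive inequality.** Decompose $r_k=t_k+u_k$, with $t_k$ in $V=\mathrm{span}\{v_{\mu_i}\}$ and $u_k\perp V$. If $t\in V$ has $\langle t,v_{\mu_i}\rangle\ge0$ for all $i$, then $\sum_ip_iv_{\mu_i}=0$ forces $t=0$. By compactness of the unit sphere of $V$,

$$\min_iy_k(\mu_i)=\min_i\langle t_k,v_{\mu_i}\rangle\le-c\|t_k\|.\tag{16}$$

Put $a_k=\alpha_k+\|t_{k-1}\|$. Suppose that $\varepsilon_k$ is a positive nonincreasing sequence and that, over some range of $k$,

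$$D_{k-1}+\eta\le C\varepsilon_k,\qquad\varepsilon_k\le C\alpha_k,\tag{17}$$

$$2y_{k-1}(\theta_k)+\alpha_k\big[\chi^2(\theta_k)-2\langle r_{k-1},v_{\theta_k}\rangle\big]\le C\varepsilon_k-c\,a_k.\tag{18}$$

We will verify these conditions for each version. We claim that, for a suitable constant $T$, the quantity

$$\psi_k=\max\{\|r_k\|^2,\ \|u_k\|^2+T^2\varepsilon_k^2\}$$

satisfies, over the same range,

$$\psi_k+2\alpha_kh(\theta_k)\le(1-\alpha_k)^2\psi_{k-1}+C\alpha_k\varepsilon_k(\delta_k+\varepsilon_k).\tag{19}$$

Compared with (13), the remainder has the additional small factor $\delta_k+\varepsilon_k$.

To prove (19), drop the subscript $k$ from $\alpha,\theta,a,\varepsilon,\delta$. Expanding $r_k=(1-\alpha)r_{k-1}+\alpha v_\theta$ and using (18) gives

$$\|r_k\|^2+2\alpha h(\theta)\le(1-\alpha)^2\|r_{k-1}\|^2+\alpha(C\varepsilon-ca).\tag{20}$$

Let $\mu$ be the $\mu_i$ nearest to $\theta$, and let $\Pi$ be the projection on $V^\perp$. Then $u_k=(1-\alpha)u_{k-1}+\alpha\Pi(v_\theta-v_\mu)$ and $\|v_\theta-v_\mu\|\le C\delta$. By (10), (15) and (17),

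$$h(\theta)+\langle u_{k-1},v_\theta-v_\mu\rangle=y_{k-1}(\theta)-y_{k-1}(\mu)-\langle t_{k-1},v_\theta-v_\mu\rangle\le Ca\delta.$$

The remaining terms in the expansion of $\|u_k\|^2$ are $O(\alpha^2\delta)$, so

$$\|u_k\|^2+2\alpha h(\theta)\le(1-\alpha)^2\|u_{k-1}\|^2+C\alpha a\delta.\tag{21}$$

We now choose three constants in turn.

- Choose $T_1$ so that the last term of (20) is at most $-c\alpha a/2$ when $a\ge T_1\varepsilon$.
- Choose $T$ so that $\|t_k\|\le T\varepsilon$ when $a\le T_1\varepsilon$. This is possible because $\|t_k\|\le Ca$.
- Choose $T_2\ge T_1$ so that $c\alpha a/2\ge T^2\varepsilon^2$ when $a\ge T_2\varepsilon$. This is possible because $\varepsilon\le C\alpha$.

Consider the second entry of the maximum defining $\psi_k$. If $a\le T_2\varepsilon$, it obeys the bound (19) by (21) and the inequality $\varepsilon_k^2\le(1-\alpha)^2\varepsilon_{k-1}^2+2\alpha\varepsilon_k^2$. If $a>T_2\varepsilon$, it obeys the bound by (20) and $\|u_k\|\le\|r_k\|$. The first entry obeys the bound by (20) if $a\ge T_1\varepsilon$, and otherwise it is no larger than the second. This proves (19).

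Finally, set $J_k=\ell_k+\psi_k/2$, so that $J_k\ge cD_k$. We have $\ell_k=(1-\alpha_k)\ell_{k-1}+\alpha_kh(\theta_k)$, and $h\equiv0$ when $\nu=2$. Thus (19) implies

$$J_k\le(1-\alpha_k)^\nu J_{k-1}+C\alpha_k\varepsilon_k(\delta_k+\varepsilon_k).\tag{22}$$

## 3 The error of the greedy procedure

In this section $\alpha_k$ is optimized, so $\Delta_k=L_{k-1}-L_k\ge0$. The first component has weight $w_k=\prod_{l=2}^k(1-\alpha_l)$ in $\hat f_k$. We show that the error is tied to $w_k^\nu$, and then count the steps needed to reduce $w_k$.

**The step sizes.** Fix a large $k_0$ and a small $\eta_0$, and suppose $k>k_0$ and $\eta\le\eta_0$. By (12), (14) and $\chi\ge c$,

$$q''\asymp1\ \text{on }[0,1],\qquad q''(\alpha)=\chi^2(\theta)+O(\alpha+\|r_{k-1}\|+\eta).\tag{23}$$

Strong convexity gives $c\alpha_k^2\le\Delta_k\le C(1/k+\eta^2)$. So $\alpha_k$ is as small as we wish, and in particular $\alpha_k\le1/2$. Either $\alpha_k=0$ or $q'(\alpha_k)=0$ at $\theta=\theta_k$, and in both cases $\Delta_k\le C\alpha_k^2$. A trial step toward any $\theta$ gives $\Delta_k\ge c\,G_{k-1}(\theta)_+^2$. With (11), we conclude that

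$$\Delta_k\asymp\alpha_k^2,\qquad L_{k-1}\le\max_\theta G_{k-1}(\theta)\le C\alpha_k.\tag{24}$$

Put $\varepsilon_k=L_{k-1}$, and call $k$ *regular* if $k>k_0$ and $\varepsilon_k\ge\eta$. The regular indices form an interval, since $L_k$ is nonincreasing.

For regular $k$, (9) gives $\varepsilon_k\asymp D_{k-1}$ and $L_k\ge-L_{k-1}$. Together with (24), this gives (17). By (10), (16) and (24), $\|t_{k-1}\|\le C\alpha_k$, so $a_k\asymp\alpha_k$. Also $G_{k-1}(\theta_k)=\int_0^{\alpha_k}q''$. By (10) and (23), the left side of (18) therefore equals

$$-\alpha_k\big[\chi^2(\theta_k)+O(\alpha_k+\|r_{k-1}\|+\eta)\big]+O(\varepsilon_k).$$

Thus (18) holds, and (19) and (22) apply at every regular index.

**The remainders are summable.** If $k_0\le j<k$ and $k$ is regular, then

$$\sum_{l=j+1}^k\alpha_l(\delta_l+\varepsilon_l)\le CL_j^{1/4}.\tag{25}$$

To see this, note that $\alpha_l\varepsilon_l\le C\Delta_l\le2C\,(L_{l-1}-(L_l)_+)$. Hence

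$$\sum_l\alpha_l\varepsilon_l^{1/4}\le C\int_0^{L_j}z^{-3/4}\,dz\le CL_j^{1/4}.$$

Next use

$$\delta_l\le\varepsilon_l^{1/4}+\delta_l^2\varepsilon_l^{-1/4},\qquad\alpha_l\delta_l^2=m_l-m_{l-1}+\alpha_lm_{l-1}.$$

By (6), (8) and (9), both $m_{l-1}$ and $m_l$ are $O(\varepsilon_l^{1/2})$. The terms $\alpha_lm_{l-1}\varepsilon_l^{-1/4}$ are thus covered by the preceding sum. Since $\varepsilon_l^{-1/4}$ is nondecreasing, summation by parts gives

$$\sum_l(m_l-m_{l-1})\varepsilon_l^{-1/4}\le m_k\varepsilon_k^{-1/4}\le CL_j^{1/4}.$$

This proves (25). Because $\varepsilon_l\le CJ_{l-1}$, (22) and (25) yield

$$\frac{J_k}{w_k^\nu}\le\frac{J_j}{w_j^\nu}\exp(CL_j^{1/4}).\tag{26}$$

**The order of the error.** By (9), $\theta_1$ is close to $\theta^\circ$ when $\eta_0$ is small. Condition (S) then gives $m_k\ge cw_k$ if $\nu=2$, and $\ell_k\ge cw_k$ if $\nu=1$. In either case (6) and (8) give

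$$D_k\ge cw_k^\nu\quad\text{for all }k.\tag{27}$$

No early step can erase the first component. Indeed, $L_1\ge c$ because $\chi\ge c$, so (13) gives $L_k\le L_2\le L_1-c$ for $k\ge2$. On the other hand, $\hat f_k$ is uniformly within $C(1-\alpha_k)$ of a single component, so $L_k\ge L_1-C(1-\alpha_k)$. Hence $1-\alpha_k\ge c$, and $w_{k_0}\ge c$. Now (26) and (27) show that $D_k\asymp J_k\asymp w_k^\nu$ for $k=k_0$ and for regular $k$.

We claim that $w_k^\nu\ge c/k$ for regular $k$. We may assume $w_k\le w_{k_0}/2$. Let $j\ge k_0$ be the last index with $w_j\ge2w_k$. Then $w_j\le4w_k$ and $\sum_{l=j+1}^k\alpha_l\ge1/2$. By Cauchy-Schwarz and (24),

$$\tfrac14\le k\sum_{l=j+1}^k\alpha_l^2\le Ck(L_j-L_k)\le CkL_j\le Ck\,w_k^\nu,$$

which proves the claim.

It follows that $L_k\ge c/k-C\eta^2$, and the same is true for $k\le k_0$ by (27). If $k\ge k_0$ and $k\eta$ is below a small constant $c_1$, this makes $k+1$ regular. By induction and (14),

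$$L_k\asymp D_k\asymp w_k^\nu\asymp1/k\qquad\text{whenever }k\eta\le c_1.\tag{28}$$

**The error follows the first weight.** From here on, $o(1)$ refers to $j\to\infty$ and $j\eta\to0$, uniformly over samples and over $k\ge j$ with $k/j$ bounded. By (8), (9) and (28), we have $L_k\sim D_k\sim J_k$. We show that

$$L_k/L_j=(w_k/w_j)^\nu+o(1).\tag{29}$$

The upper bound is (26). For the lower bound there are two cases.

Suppose $\nu=1$. Iterate (19) from $i=\lceil\sqrt j\rceil$ to $j$. Since $(w_j/w_l)^2\varepsilon_l\le C/j$ for $l\le j$, (25) gives

$$\psi_j\le Ci/j^2+Ci^{-1/4}/j=o(1/j).$$

Hence $D_j\sim\ell_j$. The lower bound follows from $D_k\ge\ell_k\ge(w_k/w_j)\ell_j$.

Suppose $\nu=2$. The squares of the last $\lfloor\sqrt j\rfloor$ steps up to time $j$ sum to $O(1/j)$. So there is an $i\in[j-\sqrt j,j)$ with $\alpha_{i+1}=O(j^{-3/4})$, and Cauchy-Schwarz gives $w_j/w_i=1-o(1)$.

Put $\bar y(\theta)=\langle r_i,v_\theta\rangle/\|r_i\|$. This function is bounded in $C^3(\Theta)$ and has $\int\bar y\,dP=0$. Since $\|r_i\|\asymp j^{-1/2}$, (10) and (24) give $\bar y\ge-o(1)$. By the Arzelà-Ascoli theorem there is a function $g\ge0$ with $\int g\,dP=0$ and $\|\bar y-g\|_{C^2}=o(1)$.

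The measure $R=Q_k-(w_k/w_i)Q_i$ is nonnegative. Applying (6) to $\bar y-g$, once with $Q_k$ and once with $Q_i$, we obtain

$$\|r_k\|-\frac{w_k}{w_i}\|r_i\|\ \ge\ \int\bar y\,dR\ \ge\ \int(\bar y-g)\,dR\ \ge\ -o(j^{-1/2}).$$

Here $L_l\sim\|r_l\|^2/2$ for $l=i,k$, and $L_i\ge L_j$. This completes the proof of (29).

**Counting the steps.** Fix $\lambda\in(1/2,1)$. Let $k$ be the first index with $w_k\le\lambda w_j$, and call $(j,k]$ a block. By (28), $k\le Cj$. Since the steps tend to zero, $w_k/w_j=\lambda+o(1)$.

Put $s_l=\alpha_l\chi(\theta_l)$. By (23), $\Delta_l\sim s_l^2/2$. With sums taken over the block, (29) gives

$$\sum s_l^2=2(1-\lambda^\nu+o(1))L_j.\tag{30}$$

By (6),

$$\sum\frac{w_k}{w_l}s_l=\int\chi\,dQ_k-\frac{w_k}{w_j}\int\chi\,dQ_j=(1-\lambda)b+o(1).$$

The ratios $w_k/w_l$ lie between $\lambda-o(1)$ and $1$, so

$$(1-\lambda)b-o(1)\le\sum s_l\le(1-\lambda)b/\lambda+o(1).\tag{31}$$

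Cauchy-Schwarz now gives

$$(k-j)L_j\ge\frac{(1-\lambda)^2b^2}{2(1-\lambda^\nu)}-o(1).\tag{32}$$

For the opposite bound, try a step of size $G_{l-1}(\mu_i)_+/\chi^2(\mu_i)$ toward $\mu_i$. It cannot gain more than $\Delta_l$, so (23) gives

$$G_{l-1}(\mu_i)\le(1+o(1))\,s_l\,\chi(\mu_i).$$

For the $\mu_i$ nearest to $\theta_{l-1}$ we have another bound. Stationarity in the weight at step $l-1$ says that $G_{l-1}(\theta_{l-1})=0$. Thus (15) gives $G_{l-1}(\mu_i)\le C\alpha_{l-1}\delta_{l-1}$.

By (11), the sum $\sum_ip_iG_{l-1}(\mu_i)$ equals $(\nu+o(1))L_{l-1}$. This uses $\|r\|^2=o(\ell)$ when $\nu=1$, and $\ell=0$ when $\nu=2$. Therefore

$$(\nu-o(1))L_{l-1}\le(b-b_0)s_l+C\alpha_{l-1}\delta_{l-1}.$$

Sum over the block, and use $L_{l-1}\ge L_k$ together with (25), (29) and (31). The result is

$$(k-j)L_j\le\frac{(1-\lambda)\,b(b-b_0)}{\nu\lambda^{1+\nu}}+o(1).\tag{33}$$

Across the block, $1/L$ increases by $(\lambda^{-\nu}-1+o(1))/L_j$. Dividing (32) and (33) by $\lambda^{-\nu}-1$ thus bounds the number of steps per unit increase of $1/L$. As $\lambda\uparrow1$, the two bounds tend to

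$$\kappa_-=\frac{b^2}{2\nu^2}\qquad\text{and}\qquad\kappa_+=\frac{b(b-b_0)}{\nu^2}.$$

Now let $k$ be any large index with $k\eta$ small, and add consecutive blocks starting at $\lceil\sqrt k\rceil$. The initial segment contributes $o(k)$ to both the step count and $1/L_k$. By (28), (29) and (33), the last incomplete block contributes at most $C(1-\lambda)k+o(k)$ to each. Letting $\lambda\uparrow1$, we find

$$\kappa_--o(1)\le kL_k\le\kappa_++o(1),\qquad D_k\sim L_k,\tag{34}$$

uniformly as $k\to\infty$ and $k\eta\to0$.

If $k=o(\sqrt n)$, then $k\eta\to0$ in probability by (7). Also $kD_k\le C+Ck\eta^2$ by (14), and $E(k\eta^2)\to0$. We may therefore take expectations in (34), which proves Theorem 1.

## 4 Risk bounds for the MDL choice

Up to a term that does not depend on $k$, the criterion (2) is

$$L_k+(2+o(1))k\rho_n^2,$$

where the $o(1)$ is uniform in $k$ as $n\to\infty$. Comparing $\hat k$ with $\lceil1/\rho_n\rceil$ and using (9) and (14) shows that, for both versions and every sample,

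$$D_{\hat k}\le C(\rho_n+\eta^2).\tag{35}$$

To prove Theorem 2, work on the event $\eta\le n^{-1/2}(\log n)^{1/4}$. Its probability tends to one, and on it $\eta=o(\rho_n)$.

Fix any $\kappa\ge\kappa_+$ and put $S=\sqrt{2\kappa}$. By (34), the criterion at $k=\lceil S/(2\rho_n)\rceil$ is at most $(2S+o(1))\rho_n$. Since $L_k\ge-C\eta^2$ for all $k$, we get $\hat k\le C/\rho_n$, and so $\hat k\eta\to0$. Then (28) gives $\hat k\ge c/\rho_n$. Thus (34) applies at the random index $\hat k$.

The numbers $x=L_{\hat k}/\rho_n$ and $z=2\hat k\rho_n$ consequently satisfy

$$x+z\le2S+o(1),\qquad xz\ge2\kappa_--o(1).$$

Eliminating $z$ gives

$$(x-S)^2\le2(\kappa-\kappa_-)+o(1).\tag{36}$$

The choice $\kappa=b^2/\nu^2$ places $x$ between $(\sqrt2-1)b/\nu-o(1)$ and $(\sqrt2+1)b/\nu+o(1)$.

If $M=2$, then $p_1v_{\mu_1}=-p_2v_{\mu_2}$. Hence $b_0=b/2$, $\kappa_+=\kappa_-$ and $b^2=4p_1p_2(c_{f,P}^2-1)$. The choice $\kappa=\kappa_-$ in (36) gives $x\to b/\nu$.

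Finally, $D_{\hat k}\sim L_{\hat k}$ on our event. By (7) and (35), its complement contributes $o(\rho_n)$ to the risk. This proves Theorem 2. It also shows that MDL selects on the order of $\sqrt{n/\log n}$ components, with probability tending to one, although $M$ would suffice.

The other procedures of [1] do better on the same targets.

**THEOREM 3** *Assume (F) and (S), and choose $\hat k$ by (2). With the preset weights,*

$$ED_{\hat k}\le C(\log n/n)^{4/7}.$$

*If instead $\hat f_k$ maximizes the likelihood over all $k$-component mixtures, then $ED_{\hat k}\le C\log n/n$.*

The second assertion is included for comparison. It follows from $L_M\le0$, (7) and (9).

For the first, take $\varepsilon_k=1/k$ and $3\le k\le1/\eta$. Condition (17) follows from (14). By (10), (15) and (16), $y_{k-1}(\theta_k)\le-c\|t_{k-1}\|+C/k$, which gives (18). Multiplying (22) by $k(k-1)$ and summing, we obtain

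$$k(k-1)J_k\le C\log k+C\sum_{l=3}^k\delta_l.$$

Let $K$ be the maximum of $l^{4/3}J_l$ over $3\le l\le1/\eta$. If $l\ge3$ and $i/2<l\le i$, component $l$ has weight $2(l-1)/(i(i-1))\ge c/i$ in $Q_i$. So, for $i\le1/\eta$, Cauchy-Schwarz and (6) bound the sum of these $\delta_l$ by

$$Ci\,m_i^{1/2}\le Ci\,J_i^{1/4}\le CK^{1/4}i^{2/3}.$$

Summing over dyadic ranges gives $K\le C+CK^{1/4}$. Hence $D_k\le Ck^{-4/3}$ for $k\le1/\eta$.

Now compare $\hat k$ with $k=\lceil(n/\log n)^{3/7}\rceil$. When $k\eta\le1$, (9) gives $D_{\hat k}\le C(\log n/n)^{4/7}+C\eta^2$. The event $k\eta>1$ has probability $O(n^{-1/7})$ by (7). By (35), it contributes $O(\rho_nn^{-1/7}+1/n)$ to the risk, which is of smaller order. This proves Theorem 3.

That preset steps can beat line search was observed numerically by Bach, Lacoste-Julien and Obozinski [7]. It was proved for optimization over polytopes by Bach [8], and under strict complementarity by Wirth, Kerdreux and Pokutta [9]. Our use of (16) follows the relative-interior inequality of Guélat and Marcotte [10], which is also used in [9]. Theorems 2 and 3 turn this effect into a polynomial gap in statistical risk.

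Some questions remain. Our results are pointwise in $f$, and they do not cover infinite best mixtures or procedures that re-tune earlier components. We do not claim that the exponent $4/7$ is sharp. The slow rate in Theorem 2 comes from the greedy step and the penalty together: by (7) and (14), running the greedy procedure for $n$ steps gives risk $O(1/n)$ on these targets. The procedure spends its new components diluting its first choice, and MDL charges full price for each of them.

## References

[1] Li, J. Q. and Barron, A. R. (2000) Mixture Density Estimation. *Advances in Neural Information Processing Systems* **12**: 279-285.

[2] Lindsay, B. G. (1983) The Geometry of Mixture Likelihoods: A General Theory. *Annals of Statistics* **11**: 86-94.

[3] Rakhlin, A., Panchenko, D. and Mukherjee, S. (2005) Risk Bounds for Mixture Density Estimation. *ESAIM: Probability and Statistics* **9**: 220-229.

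[4] Canon, M. D. and Cullum, C. D. (1968) A Tight Upper Bound on the Rate of Convergence of the Frank-Wolfe Algorithm. *SIAM Journal on Control* **6**: 509-516.

[5] Wolfe, P. (1970) Convergence Theory in Nonlinear Programming. In *Integer and Nonlinear Programming*, North-Holland, 1-36.

[6] Chen, J. (1995) Optimal Rate of Convergence for Finite Mixture Models. *Annals of Statistics* **23**: 221-233.

[7] Bach, F., Lacoste-Julien, S. and Obozinski, G. (2012) On the Equivalence between Herding and Conditional Gradient Algorithms. *Proc. International Conference on Machine Learning*. arXiv:1203.4523.

[8] Bach, F. (2021) On the Effectiveness of Richardson Extrapolation in Data Science. *SIAM Journal on Mathematics of Data Science* **3**: 1251-1277.

[9] Wirth, E., Kerdreux, T. and Pokutta, S. (2023) Acceleration of Frank-Wolfe Algorithms with Open-Loop Step-Sizes. *Proc. AISTATS*. arXiv:2205.12838.

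[10] Guélat, J. and Marcotte, P. (1986) Some Comments on Wolfe's "Away Step". *Mathematical Programming* **35**: 110-119.
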